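# Bayesian Exploration without Obedience: Traps, Menus and Doubly Exponential Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian Exploration (Mansour, Slivkins, Syrgkanis and Wu, 2016), a principal learns the payoffs of a game by advising successive groups of short-lived agents. Her advice must form an equilibrium, and the agents are assumed to play that equilibrium. We ask what she can explore, and what she can earn, if the agents may answer her messages with *any* equilibrium, or with any rationalizable strategies.

We answer both questions for every finite game, with deterministic or stochastic utilities. The joint actions she can be sure to explore are those that belong to every *trap*, a notion defined by the single-round game. Her optimal long-run reward is given by a single-round minimax formula. For rationalizable behavior we also determine how hard exploration is. With two agents, deciding whether a joint action is explorable is EXPTIME-complete, whereas it takes polynomial time under obedience. Doubly exponentially many rounds always suffice, and are sometimes necessary. The lower bounds hold even when the principal and the agents share one utility function, and obedient agents would learn everything in one round.

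## 1 Introduction

A principal who learns from self-interested agents only sees the actions that they agree to take. Mansour, Slivkins, Syrgkanis and Wu (2016), henceforth MSSW, study this problem when the agents of each round play a game with one another. They identify the *explorable* joint actions and compute them in polynomial time. Their policy explores all of these actions and then performs optimally.

These results assume that the agents obey whenever obedience is an equilibrium. With one agent per round, this is only a rule for breaking ties. With several agents, it gives the principal the power to select an equilibrium, even when all incentives are strict. We study exploration without this power.

**Motivating example.** Each day, two commuters choose between driving and a shared shuttle of unknown quality. The shuttle is attractive only if both take it. An application that recommends it to both is incentive-compatible, and learns the quality on the first day. But each commuter may expect the other to drive, in which case the shuttle is never tried.

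The application gains leverage if it learns something from the drivers. It may find that one commuter's road is so bad that he would ride the shuttle alone. It can tell him so, and tell the other commuter that he has probably been told. Thus what it can force depends on what it has learned, and what it has learned depends on equilibrium choices that it does not control.

**Our model.** We keep the model of MSSW, allow arbitrary private messages, and drop obedience. In each round the agents use an arbitrary solution of the Bayesian game induced by the messages. "Solution" means either Bayes–Nash equilibrium or rationalizable strategy profile. The second concept is natural here, since the agents of a round have never played before and observe no history.

**Results and techniques.** A *trap* is a product set of joint actions in which the agents can remain, however the principal uses the information that this set provides. No policy can force the agents out of a trap. Conversely, one policy explores the whole of some trap in bounded expected time, whichever solutions the agents select. So the explorable set is the intersection of all traps. Unlike the explorable set of MSSW, it never depends on the state.

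The obstacle is that a message persuades only through its likelihood in *all* states. With obedient agents, the principal knows what she would have learned in the other states. Here she does not, because that depends on the responses to messages that she never sent. Our policy therefore learns only from rare, secret rounds in which the messages are pure noise. The set of joint actions seen in these rounds is independent of the state, so she can announce it without changing anyone's belief about the state.

For rationalizable behavior, it suffices to recommend *menus* of actions. This gives an algorithm and a doubly exponential bound on the number of rounds. For the lower bounds we build a game that has $K$ parallel equilibria under every information structure. A message can eliminate all safe actions only if the $K$ equilibria jointly spell out an accepting computation of an alternating machine.

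## 2 Related work

Incentivized exploration goes back to Kremer, Mansour and Perry (2014) and Che and Hörner (2018). Mansour, Slivkins and Syrgkanis (2020) hide rare exploration among exploitation rounds, and our noise rounds adapt this idea. Sellke and Slivkins (2023) study the number of rounds needed under independent priors. Chakarov, Cohen and Srebro (2026) relax the behavioral assumptions. None of these models has strategic interaction within a round. Zhang, Lin, Chen and Sandholm (2025) learn a game from long-lived agents, using payments. We know of no earlier work on incentivized exploration in games under worst-case selection.

A single round of our model is a problem of information design with adversarial selection (Mathevet, Perego and Taneva, 2020). Morris, Oyama and Takahashi (2024) solve it for binary-action supermodular games. Forcing actions by contagion originates with Rubinstein (1989); see also Weinstein and Yildiz (2007) and Penta (2013).

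The closest static results concern interim correlated rationalizability (Dekel, Fudenberg and Morris, 2007). Chen, Takahashi and Xiong (2022) give a finite procedure for the minimal rationalizable sets of a game. Gossner and Veiel (2026a,b) describe all elimination sequences by finite automata and give direct representations. Our menu iteration adapts the procedure of Chen, Takahashi and Xiong to conjectures that are independent of the state. Its common-prior implementation is in the spirit of Lipman (2003). We know of no earlier hardness result for these procedures.

Our lower bounds borrow three further ideas. Running several automata on one input is the source of hardness in Kozen (1977) and Seidl (1994). Geometric decay along a chain of beliefs appears in Kajii and Morris (1997). Selecting an equilibrium by maximizing a common payoff follows Ui (2001).

## 3 Exploration without obedience: our model and results

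There are $n$ agents per round, with finite action sets $\mathcal A_i$ and joint actions $\mathcal A=\prod_i\mathcal A_i$. A state $\theta_0$ is drawn once from a commonly known prior $\psi$ with full support on a finite set $\Theta$. Joint action $a$ in state $\theta$ has the utility tuple
$$U(a,\theta)=\big(f(a,\theta);\,u_1(a,\theta),\dots,u_n(a,\theta)\big)\in[0,1]^{n+1},$$
where $f$ is the principal's reward.

The principal commits to a *policy*. In each round $t$, it draws a message from a finite set for each new agent, as a randomized function of the history. An agent knows the policy, the round and his own message. The agents choose a joint action $a^t$, which the principal observes. With *deterministic utilities* she also observes $U(a^t,\theta_0)$. With *stochastic utilities* she observes an independent sample in $[0,1]^{n+1}$ with this mean. As in MSSW, the mean determines the distribution of the sample.

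**Solutions of one round.** An *information structure* $I=(M,\kappa)$ consists of a finite set $M=\prod_iM_i$ of message profiles and a distribution $\kappa(\cdot\mid\theta)$ on $M$ for each state. Messages of probability zero are discarded. A strategy is a map $s_i:M_i\to\Delta(\mathcal A_i)$. We write $\mathrm{REW}(I,s)$ for the expected reward of a profile $s$, and
$$\mathrm{span}(s)=\prod_i\ \bigcup_{m_i\in M_i}\mathrm{support}\big(s_i(m_i)\big).$$

Rationalizability is iterated strict dominance. Start with $\mathrm{Rat}^0(m_i)=\mathcal A_i$. An action is excluded from $\mathrm{Rat}^{\ell+1}(m_i)$ if some mixed action does strictly better, given $m_i$, against every pure profile of the others that takes values in the sets $\mathrm{Rat}^\ell(m_j)$. These sets decrease to nonempty limits $\mathrm{Rat}(m_i)$. A profile is *rationalizable* if each $s_i(m_i)$ is supported on $\mathrm{Rat}(m_i)$. Every equilibrium is rationalizable.

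Let $\mathrm{Sol}(I)$ denote either the Bayes–Nash equilibria or the rationalizable profiles. The definitions below are relative to this choice.

**Definition 3.1.** A *play* of a policy is a sequence $s^1,s^2,\dots$ with $s^t\in\mathrm{Sol}(I_t)$. Here $I_t$ is the law of the round-$t$ messages given the state, when earlier agents use $s^1,\dots,s^{t-1}$. A joint action $a$ is *surely explorable* given $\theta$ if there is a policy such that every play has a round $t$ with $\Pr[a^t=a\mid\theta_0=\theta]>0$.

For $X\subseteq\mathcal A$, two states lie in the same *$X$-cell* if $U(a,\cdot)$ agrees on them for all $a\in X$. We say that $X$ *reveals the state* if all cells are singletons. A structure is *$X$-measurable* if $\kappa(\cdot\mid\theta)$ depends only on the $X$-cell of $\theta$.

**Definition 3.2.** A nonempty product set $B=\prod_iB_i$ is a *trap* if every $B$-measurable structure has a solution $s$ with $\mathrm{span}(s)\subseteq B$.

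The set $\mathcal A$ is always a trap. With the convention $\inf\emptyset=\infty$, our benchmark is
$$V=\min_{X\subseteq\mathcal A}W(X),\qquad W(X)=\sup_{X\text{-measurable }I}\ \ \inf_{s\in\mathrm{Sol}(I):\ \mathrm{span}(s)\subseteq X}\mathrm{REW}(I,s).\tag{1}$$

**Computational model.** The input lists $\psi$ and $U$ as tables of rational numbers. We write $\mathrm{poly}$ for a polynomial in its bit length.

### 3.1 Statement of the main results

The first two theorems hold for both solution concepts, and for both deterministic and stochastic utilities.

**Theorem 3.3.** *A joint action is surely explorable given $\theta$ if and only if it belongs to every trap. Moreover, there are a policy and a constant $T_0$ with the following property. In every play and every state, the expected number of rounds until all joint actions of some trap have been played is at most $T_0$.*

**Theorem 3.4.**

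*(a) Every policy has a play whose expected reward is at most $V$ in every round.*

*(b) For every $\eta>0$ there are a policy and a constant $C_\eta$ such that, in every play and for every $T$, the first $T$ rounds have expected total reward at least $(V-\eta)T-C_\eta$.*

*(c) If utilities are deterministic and every trap reveals the state, some policy guarantees $VT-T_0-1$.*

The other two theorems concern rationalizable plays.

**Theorem 3.5.** *Theorem 3.3 holds with $T_0\le2^{2^{\mathrm{poly}}}$. Sure explorability is decidable, and for two agents it is in EXPTIME.*

**Theorem 3.6.** *Consider two agents, deterministic utilities, a uniform prior, and $u_1=u_2=f$.*

*(a) Deciding whether a given joint action is surely explorable is EXPTIME-complete. Distinguishing $V>0.31$ from $V<0.26$ is EXPTIME-hard.*

*(b) For every $K$ there is an instance with $O(K)$ states, $O(K^2)$ actions per agent and $O(\log K)$-bit utilities, in which every trap reveals the state and $V>0.31$. Yet every policy has a play in which, during the first $7^{2^K}/200$ rounds, the state is learned with probability at most $0.01$ and each round has expected reward below $0.26$. A policy that uses fewer than $2^K$ messages in total in each round has a play in which the state is never learned.*

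*In all the instances constructed, an incentive-compatible policy with obedient agents learns the state in the first round and plays the best joint action thereafter.*

### 3.2 Discussion of the benchmark

By (1), the principal fares as if the agents chose a set $X$ in advance, disclosed its utilities, and promised to stay inside it. The promise appears because a harmful solution that leaves $X$ may also teach her something.

There can be several minimal traps. For instance, a joint action that is a Nash equilibrium in every state is a trap by itself. Neither the traps nor $V$ depend on the noise, and no strictness parameter is needed for stochastic utilities.

## 4 Warm-up and tools

We use three standard properties of both solution concepts.

- **(P1)** Solutions exist.
- **(P2)** Suppose structures $I^k$ converge to a structure $I$ on the same message sets, $s^k\in\mathrm{Sol}(I^k)$, and $s^k\to s$. Then $s\in\mathrm{Sol}(I)$.
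- **(P3)** Suppose $I$ draws one of several structures independently of the state, and announces which. Then every solution of $I$ restricts to a solution of each structure drawn with positive probability.

For rationalizability, (P2) holds because the eliminations in $I$ rest on finitely many strict inequalities, which persist near $I$.

**Lemma 4.1.** *If $W(X)<\infty$, every policy has a play that stays in $X$ and has expected reward at most $W(X)$ in each round. This applies in particular when $X$ is a trap.*

*Proof.* Suppose the play stays in $X$ before round $t$. Then the history has the same law in all states of an $X$-cell, so $I_t$ is $X$-measurable. Its solutions with span in $X$ form a nonempty set, because $W(X)<\infty$. This set is compact by (P2). Let $s^t$ minimize the reward over it. ∎

**Lemma 4.2.** *If $X$ contains no trap, then $W(X)=\infty$.*

*Proof.* Spans are nonempty, so we may assume $X\ne\emptyset$. Each nonempty product set $B\subseteq X$ has a $B$-measurable structure $I_B$ with no solution spanning a subset of $B$. Let $I$ draw one of these structures uniformly and publicly. It is $X$-measurable. If a solution of $I$ had span $B\subseteq X$, its restriction to $I_B$ would contradict the choice of $I_B$, by (P3). ∎

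## 5 Exploration under arbitrary selection

### 5.1 Tests in a single round

Let $\mathrm{out}_X(s)$ be the probability that $s$ produces a joint action outside $X$ when the message profile is uniform on $M$. It is continuous in $s$, and it vanishes exactly when $\mathrm{span}(s)\subseteq X$. The *distance* between two structures on the same message sets is the largest total variation distance between $\kappa(\cdot\mid\theta)$ and $\kappa'(\cdot\mid\theta)$.

**Definition 5.1.** An $X$-measurable structure $I$ is a *$(v,\varepsilon)$-test* for $X$ if, for every $I'$ within distance $2\varepsilon$ and every $s\in\mathrm{Sol}(I')$,
$$\mathrm{REW}(I',s)\ge v\qquad\text{or}\qquad\mathrm{out}_X(s)\ge\varepsilon.$$

A test remains a test when $\varepsilon$ decreases.

**Lemma 5.2.** *If $W(X)>v$, then $X$ has a $(v,\varepsilon)$-test for some $\varepsilon>0$.*

*Proof.* Choose an $X$-measurable $I$ in which every solution with span in $X$ earns more than $v$. Suppose $I$ is not a $(v,1/k)$-test for any $k$, and take violating pairs $(I^k,s^k)$. By (P2), a limit point $s$ of the $s^k$ is a solution of $I$. It has $\mathrm{out}_X(s)=0$ and $\mathrm{REW}(I,s)\le v$, a contradiction. ∎

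### 5.2 The probing policy

Fix $v$ and a family $\mathcal X$ of subsets of $\mathcal A$. Suppose each $X\in\mathcal X$ has a $(v,\varepsilon)$-test $I_X=(M^X,\kappa_X)$. For $X\notin\mathcal X$, let $I_X$ be the structure with one message per agent.

Choose $d$ so that $d$ samples of each $a\in X$ identify the $X$-cell of the state with probability at least $1-\varepsilon$. For deterministic utilities, $d=1$. In general, let $\zeta$ be the smallest nonzero value of $\|U(a,\theta)-U(a,\theta')\|_\infty$. By Hoeffding's inequality, the state closest to the sample means lies in the correct cell with the required probability when
$$d=\big\lceil2\zeta^{-2}\ln\big(2(n+1)|\mathcal A|/\varepsilon\big)\big\rceil.$$

> **Policy Probe.** In round $t$, let $X_t$ be the set of joint actions that were played in at least $d$ earlier probes. Include $X=X_t$ in every agent's message.
>
> 1. With probability $\varepsilon$, the round is a *probe*. Send a uniformly random profile from $M^X$, and store the joint action and the observed utilities.
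> 2. Otherwise, compute an estimate $\hat\theta$ from the first $d$ stored samples of each $a\in X$. Send a profile drawn from $\kappa_X(\cdot\mid\hat\theta)$, and discard the outcome.

Fix a play, and let $s^{t,X}$ be the round-$t$ profile after the announcement $X$. Call round $t$ *escaping* if $\mathrm{out}_{X_t}(s^{t,X_t})\ge\varepsilon$. This event is determined by $X_t$.

**Lemma 5.3.** *(a) If $X_t=X\in\mathcal X$ and round $t$ is not escaping, its expected reward given $X_t=X$ is at least $v$. (b) In every state, the expected number of escaping rounds is at most $d|\mathcal A|/\varepsilon^2$.*

*Proof.* Let $H_t$ record which earlier rounds were probes, together with the messages and joint actions of those rounds. It determines $X_t$. The record $H_{t+1}$ is obtained from $H_t$ using only the probe coin, the uniform messages and the agents' own randomization. Hence $H_t$ is independent of $\theta_0$. For the same reason, given $H_t$ and $\theta_0$, the stored utilities are independent samples from their usual distributions.

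So, given $X_t=X$, the messages follow a structure $I'$ within distance $2\varepsilon$ of $I_X$: one $\varepsilon$ accounts for probes, and one for estimation errors. Since $X_t$ is public and independent of the state, (P3) gives $s^{t,X}\in\mathrm{Sol}(I')$. Part (a) now follows from Definition 5.1.

Given $H_t$ and the state, an escaping round is a probe with $a^t\notin X_t$ with probability at least $\varepsilon^2$. There can be at most $d|\mathcal A|$ such probes. This proves (b). ∎

**Remark 5.4.** The structure $I'$ depends only on $X$. So the guarantee does not rely on the agents knowing the strategies of their predecessors.

### 5.3 Putting the pieces together: proof of Theorems 3.3 and 3.4

Take $v=2$, and let $\mathcal X$ consist of the sets that contain no trap. Lemmas 4.2 and 5.2 provide tests with a common $\varepsilon$. Rewards are at most $1$, so every round with $X_t\in\mathcal X$ is escaping. Thus $X_t$ contains a trap after at most
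$$T_0=d|\mathcal A|/\varepsilon^2\tag{2}$$
rounds in expectation. In particular, a joint action that lies in every trap is played almost surely. A joint action outside some trap is not surely explorable, by Lemma 4.1. This proves Theorem 3.3.

Theorem 3.4(a) is Lemma 4.1 applied to a minimizer in (1). For (b), take $v=V-\eta$ and let $\mathcal X$ contain all subsets of $\mathcal A$. By Lemma 5.3(a), round $t$ earns at least $v-\Pr[\text{round }t\text{ is escaping}]$. Sum over $t$ and apply Lemma 5.3(b).

For (c), run the first policy until $X_t$ contains a trap, and then stop probing. The principal now knows the state, and the announcement is still independent of it. In round $t$ she uses a structure all of whose solutions earn at least $W(\mathcal A)-2^{-t}\ge V-2^{-t}$. ∎

## 6 Exploration with rationalizable agents

From now on, solutions are rationalizable profiles. Let $k=\sum_i|\mathcal A_i|$. For an $X$-cell $C$, let $u_i(a;C)=\mathbb E[u_i(a,\theta_0)\mid\theta_0\in C]$.

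### 6.1 Menus in a single round

A *menu* for agent $i$ is a nonempty subset of $\mathcal A_i$. Given a family $\mathcal F_j$ of menus for each agent $j$, a *selection* $\sigma$ picks one action $\sigma_j(R)\in R$ from each $R\in\mathcal F_j$.

**Definition 6.1.** A *certificate* over $\mathcal F$ for a menu $R$ of agent $i$ consists of a distribution $\mu$ on pairs $(C,R_{-i})$, where $C$ is an $X$-cell and $R_{-i}\in\prod_{j\ne i}\mathcal F_j$, and a mixed action $\alpha_a$ for each $a\in\mathcal A_i\setminus R$. It must satisfy
$$\mathop{\mathbb E}_{(C,R_{-i})\sim\mu}\Big[u_i\big(\alpha_a,\sigma(R_{-i});C\big)-u_i\big(a,\sigma(R_{-i});C\big)\Big]>0\tag{3}$$
for all $a\notin R$ and all selections $\sigma$. Its *margin* is the smallest left-hand side.

Start from $\mathcal F_j=\{\mathcal A_j\}$, and add certified menus one at a time for as long as possible. Certificates stay valid as the families grow, so the result $\mathcal F(X)$ does not depend on the order. Also, $X\subseteq X'$ implies $\mathcal F(X)\subseteq\mathcal F(X')$, because each $X$-cell can be split into $X'$-cells according to the prior.

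**Lemma 6.2.**

*(a) In every $X$-measurable structure, $\mathrm{Rat}(m_i)\in\mathcal F_i(X)$ for every message $m_i$.*

*(b) Suppose $N$ menus were added, each with margin at least $\gamma\in(0,1]$. Let $\varepsilon\le\psi_{\min}(\gamma/8)^{N+1}$, where $\psi_{\min}=\min_\theta\psi(\theta)$. There is an $X$-measurable structure with $M_i=\mathcal F_i(X)$ such that, in every structure within distance $2\varepsilon$ of it, each message $R$ has $\mathrm{Rat}(R)\subseteq R$.*

*Proof.* Given the cell, an $X$-measurable structure sends messages independently of the state. So its expected utilities can be computed from $u_i(\cdot\,;C)$.

(a) Assume inductively that all sets $\mathrm{Rat}^\ell(m_j)$ lie in $\mathcal F(X)$. Let $\mu$ be the law, given $m_i$, of the cell and the sets $\mathrm{Rat}^\ell(m_j)$, $j\neq i$. Each selection defines surviving pure strategies $m_j\mapsto\sigma_j(\mathrm{Rat}^\ell(m_j))$. Hence $\mu$ and the dominating mixed actions certify $\mathrm{Rat}^{\ell+1}(m_i)$.

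(b) Let $R^\ell$ be the $\ell$-th menu added, $i_\ell$ its agent, and $\mu^\ell$ the distribution in its certificate. We define the joint law of the cell and the messages in layers. Layer $\ell$ has mass $\lambda_\ell=\psi_{\min}(\gamma/8)^\ell$. In it, agent $i_\ell$ receives $R^\ell$, while the cell and the other messages follow $\mu^\ell$. The layers have total mass below $\psi_{\min}$. The remaining prior mass of each cell goes to the profile $(\mathcal A_1,\dots,\mathcal A_n)$.

Fix a structure within distance $2\varepsilon$, and assume the claim for the menus added before $R^\ell$. Agent $i_\ell$ receives $R^\ell$ only in layers $\ell,\dots,N$. Take $a\notin R^\ell$ and any pure rationalizable profile of the others. The ex-ante gain from playing $\alpha_a$ instead of $a$ at this message is at least
$$\lambda_\ell\gamma-\sum_{\ell'>\ell}\lambda_{\ell'}-4\varepsilon\ \ge\ \lambda_\ell\gamma\Big(1-\frac17-\frac12\Big)>0.$$
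So $a$ is eliminated. ∎

**Corollary 6.3.** *A product set $B$ is a trap if and only if each $B_i$ meets every menu in $\mathcal F_i(B)$. If $X$ contains no trap, the structure of Lemma 6.2(b) is a $(2,\varepsilon)$-test for $X$, provided that also $\varepsilon\le2^{-k}$.*

*Proof.* The two directions of the first statement follow from parts (a) and (b) of the lemma.

For the second, let $s$ be a pure profile that picks an action from each menu of $\mathcal F(X)$, and let $B$ be its span. If $B\subseteq X$, then $B$ meets all menus of $\mathcal F(B)\subseteq\mathcal F(X)$, so it is a trap, a contradiction. Hence one of the at most $2^k$ message profiles leads outside $X$, and $\mathrm{out}_X(s)\ge2^{-k}$. Mixed profiles follow by averaging. ∎

The next lemma is proved in Appendix A.

**Lemma 6.4.** *A menu that has a certificate over $\mathcal F$ has one with margin at least $2^{-2^{\mathrm{poly}}}$.*

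### 6.2 Putting the pieces together: proof of Theorem 3.5

At most $2^k$ menus are added. By Lemma 6.4 and Corollary 6.3, the tests behind (2) can be taken with $\varepsilon=2^{-2^{\mathrm{poly}}}$. Since $\zeta\ge2^{-\mathrm{poly}}$, we get $T_0\le2^{2^{\mathrm{poly}}}$.

Condition (3) is a finite system of polynomial inequalities in $(\mu,\alpha)$. Its solvability is decidable by Fact A.1(i). So we can compute all families $\mathcal F(B)$, all traps, and their intersection.

Now let $n=2$, and let $\nu$ be the marginal of $\mu$ on the other agent's menus. The minimum of (3) over selections is $\sum_{R'}\nu(R')z_a(R')$, where
$$z_a(R')=\min_{b\in R'}\ \mathbb E_\mu\big[u_i(\alpha_a,b;C)-u_i(a,b;C)\ \big|\ R'\big].$$
Apply Carathéodory's theorem to the vectors $(z_a(R'))_{a\notin R}$. We may then assume that $\nu$ is supported on at most $k$ menus. There are $2^{O(k^2)}$ such supports. Each gives $2^{\mathrm{poly}}$ inequalities of degree at most two in at most $k|\Theta|+k^2$ variables. Fact A.1(i) decides each system in time $2^{\mathrm{poly}}$, and only $2^{\mathrm{poly}}$ systems arise in total. ∎

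## 7 Lower bounds

### 7.1 Puzzles

A *puzzle* has positions $c\in D^K$ over a finite alphabet $D$, two distinct positions called the *start* and the *goal*, and a list of moves. A move $r$ has a nonempty scope $J_r\subseteq[K]$ and three strings $\mathrm{pre}_r,\mathrm{out}_{r,0},\mathrm{out}_{r,1}\in D^{J_r}$. It is *legal* at $c$ if $c$ agrees with $\mathrm{pre}_r$ on $J_r$. For $e\in\{0,1\}$, the successor $c[r,e]$ is obtained by writing $\mathrm{out}_{r,e}$ on $J_r$.

The *winning* positions are defined inductively. The goal is winning, and so is any position with a legal move whose two successors are winning.

We impose two conditions. No infinite sequence of legal moves begins at the start. And the start has exactly one legal move $r_0$, whose scope is $[K]$. The second condition can always be arranged by adding a new start $\top^K$, for a fresh symbol $\top$, with one move to the old start.

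**Claim 7.1.** *Deciding whether the start is winning is EXPTIME-hard.*

*Proof.* This is a standard encoding, familiar from planning (Littman, 1997). Every language in EXPTIME is decided by an alternating machine in polynomial space (Chandra, Kozen and Stockmeyer, 1981). We may assume that the machine halts on every branch, has binary universal steps, and has one accepting configuration. A position lists the control state, the head location and the tape. A step reads and rewrites three coordinates. A universal step becomes one move, and each option of an existential step becomes a move with two equal outputs. ∎

### 7.2 The game

The *labels* are the moves and two more symbols, $\mathsf{halt}$ and $\mathsf{fin}$. A state is a pair $(\omega,h)$, drawn uniformly, where $h\in\{0,1\}$. The part $\omega=(i,r,e)$ names a *speaker* $i\in\{1,2\}$, a label $r$ and a branch $e\in\{0,1\}$. Each agent acts in two games at once.

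**The claim game.** The actions are arranged on tracks $j\in[K]$. Each agent has:

- *passes* $(j,e')$, for $e'\in\{0,1\}$;
- *claims* $(j,r,w)$, whose label $r$ is a move and whose value $w\in D$ must equal $\mathrm{pre}_r(j)$ if $j\in J_r$;
- claims $(j,\mathsf{halt},\mathrm{goal}(j))$;
- one special claim $*$, which has label $\mathsf{fin}$, has no value, and lies on every track.

A claim may be *confirmed* by the other agent's action. A claim with label $\mathsf{halt}$ is always confirmed. The claim $*$ is confirmed by any claim with label $r_0$. For a move $r$, the claim $(j,r,w)$ is confirmed in branch $e$ by any claim on track $j$ whose value is $\mathrm{out}_{r,e}(j)$ if $j\in J_r$, and $w$ otherwise.

There is a *conflict* if the two actions share no track, or if the speaker makes an unconfirmed claim. With $L=8K$, the common payoff is
$$g=-L\cdot\mathbf 1\{\text{conflict}\}+\varphi_1+\varphi_2 .$$
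The term $\varphi_l$ depends only on the state and on agent $l$'s action. A pass $(j,e')$ scores $1$ if $e'=e$, and $-3$ otherwise. A claim scores $0$ if $l$ is the speaker and its label is the label of the state, and $-2L$ otherwise. The claim $*$ loses a further $h/2$.

**The coordination game.** The actions are $y$ and $z$, and the common payoff is
$$\Phi(z,z)=0,\qquad\Phi(y,z)=\Phi(z,y)=-1,\qquad\Phi(y,y)=4-6h.$$

**The instance.** Choose distinct, equally spaced offsets $o(\omega)\in[0,\frac12)$, and set
$$u_1=u_2=f=\frac18\Big(3+\Phi+\frac{g+o(\omega)}{600L}\Big).$$
The last fraction has absolute value at most $0.01$. Since $600L\Phi+g$ is a multiple of $\frac12$, every joint action reveals $\omega$. A joint action reveals $h$ exactly when some agent plays $*$ or both play $y$.

With obedient agents, the principal can always recommend a joint action of highest posterior expected utility. This is incentive-compatible because utilities are common. Her first recommendation includes $(y,y)$, and so reveals the state. This proves the last sentence of Theorem 3.6.

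### 7.3 A winning start yields a menu

**Lemma 7.2.** *Suppose the start is winning and $X\neq\emptyset$. Then $\{*\}\times\{y,z\}\in\mathcal F_l(X)$ for both agents $l$. If $X$ reveals the state, then also $\{(*,z)\}\in\mathcal F_l(X)$.*

*Proof.* Put $r(\mathrm{goal})=\mathsf{halt}$. For any other winning position $c$, let $r(c)$ be a legal move whose successors were found to be winning earlier. Let
$$R_c=\{(j,r(c),c(j)):j\in[K]\}.$$
We certify $R_c\times\{y,z\}$ for both agents, by induction. We keep the agent's action in the coordination game fixed, so only $g$ matters. We also omit the other agent's $\varphi$ term, which cancels.

Let agent $l$ believe that he is the speaker, that the label is $r(c)$, and that $(e,h)$ is uniform. In branch $e$, the other agent has the menu $R_{c[r(c),e]}\times\{y,z\}$, or the full menu if $c$ is the goal. Fix a selection, and let $p_j$ be the probability that the other agent's action lies on track $j$. Then $(j,r(c),c(j))$ earns $-L(1-p_j)$. Every action outside $R_c$ is dominated:

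- A pass on track $j$ earns $-L(1-p_j)-1$.
- A claim with a different label earns at most $-2L$.
- A claim $(j,r(c),w)$ with $w\ne c(j)$ is always in conflict and earns $-L$. The uniform mixture over $R_c$ earns at least $-L(1-1/K)$.

Finally, let agent $l$ believe that he is the speaker, that the label is $\mathsf{fin}$, that $e$ is uniform, and that the other agent has the menu $R_{\mathrm{start}}\times\{y,z\}$. Then $*$ earns at least $-\frac12$, a pass at most $-1$, and any other claim at most $-2L$. If $X$ reveals the state, this belief can be concentrated on $h=1$, where $z$ strictly dominates $y$. ∎

### 7.4 Parallel equilibria

Fix any information structure. For each $j\in[K]$, let $s^j$ maximize $\mathbb E[g]$ among the pure profiles that use only actions on track $j$, including $*$.

**Claim 7.3.** *Each $s^j$ is an equilibrium of the claim game.*

*Proof.* Deviations within track $j$ are unprofitable by maximality. Let $x'$ be an action off track $j$, and let $x$ be an action on track $j$ with the same label or pass index. They have the same $\varphi$. If the other agent does not play $*$, then $x'$ is in conflict. If he does, the existence of a conflict is the same for $x$ and $x'$. So $x$ is always at least as good as $x'$. ∎

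A message *represents* a position $c$ if, for every $j$, the profile $s^j$ answers it with a claim of value $c(j)$. A message is *critical* if every $s^j$ answers it with $*$.

**Lemma 7.4.**

*(a) Given a critical message, the other agent's message represents the start with probability at least $7/8$.*

*(b) Given a message that represents $c\ne\mathrm{goal}$, there is a move $r$, legal at $c$, such that the other agent's message represents $c[r,e]$ with probability at least $7/8$. Here $e$ is the realized branch, and both of its values have positive probability within this event.*

*Proof.* Condition on the message, and fix $j$. Say that the claim prescribed by $s^j$ *fails* unless the agent is the speaker, its label is that of the state, and it is confirmed under $s^j$.

Compare this claim with the pass $(j,e')$. If the agent is the speaker, the pass causes no conflict, while a failing claim costs at least $L$. If he is not, the claim costs at least $2L$ and saves at most $L$ in conflicts. In either case, the advantage of the claim is at most $-L\cdot\mathbf 1\{\text{failure}\}-\varphi(\text{pass})$. Since the claim is optimal,
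$$L\Pr[\text{failure}]+4\Pr[e=e']-3\le0\qquad\text{for }e'=0,1.$$
Hence each branch has probability at least $1/4$. Taking the likelier branch gives $\Pr[\text{failure}]\le1/L$.

By the union bound, with probability at least $7/8$ none of the $K$ claims fails. In particular, they all have the same label. In case (a), on this event the other agent uses the label $r_0$ on every track, so his message represents the start. In case (b), the common label is not $\mathsf{halt}$, because $c\neq\mathrm{goal}$. So it is a move $r$, which is legal at $c$ by the restriction on values. Confirmation on all tracks means that the other message represents $c[r,e]$. Both branches meet this event, since $1/4>1/8$. ∎

**Lemma 7.5.** *Every policy has a play in which $(y,y)$ is never played and $*$ is played only at critical messages. In this play, round $t$ has expected reward at most $(2.01+4q_t)/8$, where $q_t$ is the probability that $*$ was played before round $t$.*

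*Proof.* Given $I_t$, let $b$ be a pure profile of the coordination game that maximizes $\mathbb E[\Phi]$. Both $b$ and the constant profile $(z,z)$ are equilibria of that game. Pairing either with any $s^j$ gives an equilibrium of the whole game, so all actions of these pairs are rationalizable.

At each message, let the agent follow some $s^j$ that does not prescribe $*$, if there is one, and play $*$ otherwise. In the coordination game, let agent 1 play $z$ and agent 2 follow $b$. This profile is rationalizable.

If $*$ has not been played, no observation so far depends on $h$. So $h$ is uniform given this event and the current messages. Comparing $b$ with the constant profile $(y,y)$ gives
$$1=\mathbb E[\Phi(y,y)]\le\mathbb E[\Phi(b)]\le\Pr[b=(y,y)]+4q_t.$$
Thus agent 2 plays $y$ with probability at least $1-4q_t$, and our profile has $\mathbb E[\Phi]\le-1+4q_t$. ∎

### 7.5 Putting the pieces together: proof of Theorem 3.6

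**Part (a).** Let $a^\dagger=((*,z),(*,z))$.

Suppose the start is winning, and take any $X$ with $W(X)<\infty$. Then $X\neq\emptyset$. By Lemmas 7.2 and 6.2(b), $X$ contains a joint action that uses $*$, so $X$ reveals the state. In particular, every trap reveals the state. By Lemma 7.2 and Corollary 6.3, every trap contains $a^\dagger$. Also, disclosing $h$ publicly guarantees $\Phi=0$ when $h=1$, and $\Phi\ge-1$ when $h=0$. Hence $V\ge(3-0.5-0.01)/8>0.31$.

Suppose the start is not winning. If a message represents a non-winning position, then by Lemma 7.4(b) some message represents a non-winning successor. So a critical message would produce an infinite sequence of legal moves from the start. Hence no structure has a critical message. By Lemma 7.5, $a^\dagger$ is not surely explorable, and no policy guarantees more than $2.01/8$ per round. By Theorem 3.4(b), $V<0.26$.

The instance is computable in polynomial time from the puzzle. Claim 7.1 and Theorem 3.5 complete the proof of (a).

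**Part (b).** Use a binary counter. For $j\in[K]$, one move replaces the prefix $1^{j-1}0$ with $0^{j-1}1$ in both branches. The start $\top^K$ leads to $0^K$, and the goal is $1^K$. The start is winning, so every trap reveals the state and $V>0.31$.

The reachable positions form a path with $N=2^K+1$ vertices. Give critical messages level $0$, and give level $\ell$ to the messages that represent the $\ell$-th position. Let $P_\ell\le2$ be the expected number of agents whose message has level $\ell$. Let $Q_\ell$ be the probability that one message has level $\ell$ and the other has level $\ell+1$. For $1\le\ell<N$, Lemma 7.4 gives
$$\tfrac78P_{\ell-1}\le Q_{\ell-1}\le\tfrac18P_\ell .$$
So $P_0\le2\cdot7^{-2^K}$ in every information structure.

In the play of Lemma 7.5, the first $7^{2^K}/200$ rounds therefore contain $*$ with probability at most $0.01$. Without $*$, the bit $h$ stays unknown. Each of these rounds earns at most $2.05/8<0.26$.

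Finally, by Lemma 7.4, a structure with a critical message has messages of all $N+1$ levels. With fewer messages, $*$ is never played. ∎

**Remark 7.6.** The claim game alone gives a static result. It is EXPTIME-hard to decide whether some information structure makes a given action uniquely rationalizable at some message. This holds for interim correlated rationalizability too. Indeed, the computations in Lemmas 7.2 and 6.2(b) are unchanged if the other agent's choice from his menu depends on the state, and the converse uses only equilibria.

## 8 Conclusions and open questions

Exploration remains tractable to describe when the principal cannot select the equilibrium: traps determine what is explorable, and (1) gives the long-run reward. But for rationalizable agents, deciding explorability provably takes superpolynomial time, and exploring can take doubly exponentially many rounds. Both effects arise with no conflict of interest.

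Our results have three limits. First, we obtain constant regret only in the case of Theorem 3.4(c). In general our policy probes forever, and we do not know the optimal regret rate. Second, for three or more agents, we know only that sure explorability is decidable and, by adding dummy agents, EXPTIME-hard. Third, for equilibrium plays, Theorems 3.3 and 3.4 rest on compactness, and we make no computational claim.

## References

- S. Basu, R. Pollack and M.-F. Roy (1996). On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43.
- D. Chakarov, L. Cohen and N. Srebro (2026). On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300.
- A. Chandra, D. Kozen and L. Stockmeyer (1981). Alternation. *J. ACM* 28.
- Y.-K. Che and J. Hörner (2018). Recommender systems as mechanisms for social learning. *Quarterly J. Economics* 133.
- Y.-C. Chen, S. Takahashi and S. Xiong (2022). Robust refinement of rationalizability with arbitrary payoff uncertainty. *Games and Economic Behavior* 136.
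- E. Dekel, D. Fudenberg and S. Morris (2007). Interim correlated rationalizability. *Theoretical Economics* 2.
- O. Gossner and R. Veiel (2026a). Strategic type spaces. arXiv:2606.08297.
- O. Gossner and R. Veiel (2026b). Direct representations for interim correlated rationalizability. arXiv:2607.21851.
- A. Kajii and S. Morris (1997). The robustness of equilibria to incomplete information. *Econometrica* 65.
- D. Kozen (1977). Lower bounds for natural proof systems. *FOCS*.
- I. Kremer, Y. Mansour and M. Perry (2014). Implementing the "wisdom of the crowd". *J. Political Economy* 122.
- B. Lipman (2003). Finite order implications of common priors. *Econometrica* 71.
- M. Littman (1997). Probabilistic propositional planning: representations and complexity. *AAAI*.
- Y. Mansour, A. Slivkins and V. Syrgkanis (2020). Bayesian incentive-compatible bandit exploration. *Operations Research* 68.
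- Y. Mansour, A. Slivkins, V. Syrgkanis and Z. S. Wu (2016). Bayesian exploration: incentivizing exploration in Bayesian games. *ACM EC*; arXiv:1602.07570.
- L. Mathevet, J. Perego and I. Taneva (2020). On information design in games. *J. Political Economy* 128.
- S. Morris, D. Oyama and S. Takahashi (2024). Implementation via information design in binary-action supermodular games. *Econometrica* 92.
- A. Penta (2013). On the structure of rationalizability for arbitrary spaces of uncertainty. *Theoretical Economics* 8.
- A. Rubinstein (1989). The electronic mail game. *American Economic Review* 79.
- H. Seidl (1994). Haskell overloading is DEXPTIME-complete. *Information Processing Letters* 52.
- M. Sellke and A. Slivkins (2023). The price of incentivizing exploration. *Operations Research* 71.
- T. Ui (2001). Robust equilibria of potential games. *Econometrica* 69.
- J. Weinstein and M. Yildiz (2007). A structure theorem for rationalizability with application to robust predictions of refinements. *Econometrica* 75.
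- B. H. Zhang, T. Lin, Y. Chen and T. Sandholm (2025). Learning a game by paying the agents. arXiv:2503.01976.

## Appendix A. Margins of certificates: proof of Lemma 6.4

**Fact A.1** (Basu, Pollack and Roy, 1996). *Consider $p$ polynomials of degree at most $\Delta\ge2$ in $q$ real variables, with integer coefficients of at most $\tau$ bits.*

*(i) The solvability of a system of sign conditions on them can be decided in time $\tau^{O(1)}(p\Delta)^{O(q)}$.*

*(ii) If they are simultaneously positive at some point, then they are simultaneously positive at a rational point of bit length at most $(\tau+\log p)\,\Delta^{O(q)}$.*

Applying (ii) directly to (3) would cost an extra exponential, because $\mu$ has exponentially many coordinates. So we first eliminate $\mu$.

Describe $\alpha$ by at most $k^2$ free coordinates. Write (3) as $G(\alpha)\mu>0$, with one row for each pair $(a,\sigma)$. The matrix has at most $|\Theta|2^k$ columns and $2^{2^{\mathrm{poly}}}$ rows. After clearing a common denominator of polynomial bit length, its entries are affine in $\alpha$, with integer coefficients of polynomial bit length.

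Take a certificate with mixed actions $\alpha^*$. The inequalities are strict, so we may assume that these mixed actions have full support. The polyhedron $\{x\ge0:G(\alpha^*)x\ge\mathbf 1\}$ is nonempty, and so has a vertex $x^*$. Let $S$ be the support of $x^*$, and let $G_S$ consist of the columns in $S$. Since $x^*$ is a vertex, some $|S|$ rows of $G_S$ form a matrix $H(\alpha)$ such that $H(\alpha^*)$ is invertible and $H(\alpha^*)x^*_S=\mathbf 1$. Define the polynomial vector
$$x(\alpha)=\operatorname{sign}\big(\det H(\alpha^*)\big)\cdot\operatorname{adj}\big(H(\alpha)\big)\,\mathbf 1 .$$

Then $x(\alpha^*)$ is a positive multiple of $x^*_S$. Hence $\alpha^*$ solves the strict system
$$\text{each }\alpha_a\text{ has full support},\qquad x(\alpha)>0,\qquad G_S(\alpha)\,x(\alpha)>0 .$$
This system has at most $k^2$ variables. Its degrees, its coefficient lengths and the logarithm of its number of inequalities are all at most $2^{\mathrm{poly}}$. By Fact A.1(ii), it has a rational solution $\alpha$ of bit length $2^{\mathrm{poly}}$.

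Normalize $x(\alpha)$ to a distribution $\mu$. Then $(\mu,\alpha)$ is a certificate, and every left-hand side of (3) is a positive rational number of bit length $2^{\mathrm{poly}}$. So the margin is at least $2^{-2^{\mathrm{poly}}}$. ∎
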